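# On the identifiability of nonlinear feedback loops from observational data

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independences implied by a cyclic causal graph say nothing about the edges inside a nonlinear feedback loop. Existing guarantees for these edges rely on linear equations, on two variables with additive Gaussian noise, or on interventions. We prove that the observational distribution is generically enough, for smooth nonparametric mechanisms with independent, non-additive noise of unknown law. Under two conditions on the graph, and outside a negligible set of mechanisms, the distribution determines which variables lie on cycles, the equations they satisfy, and their noise terms. The only ambiguity left in a loop is the reversal of disjoint cycles, as in linear non-Gaussian models, and a bound on the loop gains removes it. The proof also shows that exclusion restrictions generically identify nonseparable simultaneous equations with independent errors, even without exogenous instruments.

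## 1 Introduction

Markets, gene regulatory networks and control systems are often observed at equilibrium, and their causal graphs contain directed cycles. If the equations are linear and the noise is non-Gaussian, observational data identify the graph up to cycle reversal (Lacerda et al., 2008). Much less is known for nonlinear equations. Spirtes (1995) showed that d-separation then fails. Its replacement, σ-separation, does not depend on how a strongly connected component is wired (Forré and Mooij, 2017).

Whether the rest of the distribution reveals the wiring has remained open. The acyclic case suggests a negative answer: without restrictions on the mechanisms, nothing beyond the Markov equivalence class can be learned there.

Loops behave differently. On a ring $1\to2\to\dots\to d\to1$, the equilibrium density has the form
$$
p(x)=\prod_{i}q_i(x_i\mid x_{i-1})\;\Big|1-\prod_i b_i(x_i,x_{i-1})\Big|,
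$$
where $q_i$ is the law generated by the $i$-th mechanism and $b_i$ is its slope in the parent. The last factor involves every variable of the ring, but it is built from functions of two variables. We show that such factors can generically be taken apart in only one way, in rings and in far more general graphs.

> **Main result.** For generic smooth mechanisms on graphs satisfying Assumptions 1 and 2, one observational distribution identifies every feedback component and all of its structural equations, up to the reversal of disjoint cycles (Theorem 1).

We also show the following.

- The reversal is excluded if the loop gains are below one, or if each cycle has an edge whose slope vanishes somewhere (Corollary 1).
- If the arguments of each equation are known, the true equations are unique among *all* smooth alternatives. If the argument sets are unknown and none contains another, the true system is the unique sparsest one (Theorem 2).

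**Closest related works.** Mooij et al. (2011) prove generic identifiability for nonlinear cyclic models with two variables and additive Gaussian noise. Lacerda et al. (2008) and Rothenhäusler et al. (2015) allow any dimension but require linearity. To our knowledge, no earlier theorem recovers the inside of a nonparametric loop from observational data. Appendix B discusses further work and the origins of our techniques.

## 2 Preliminaries

We first describe the models and their densities, and then say what we mean by generic.

### 2.1 Cyclic structural causal models

Let $\mathcal G$ be a directed graph on $[d]=\{1,\dots,d\}$ without self-loops. The *family* of node $i$ is $F_i=\{i\}\cup\mathrm{pa}(i)$. A *component* is a strongly connected component, and a *feedback component* is one with at least two nodes. The *scope* of a component $C$ is $Q=\bigcup_{i\in C}F_i$, and its *parents* are $P=Q\setminus C$.

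A *model* on $\mathcal G$ is a system
$$
X_i=f_i(X_{\mathrm{pa}(i)},S_i),\qquad i\in[d].
$$
The noise terms $S_i$ are independent, with smooth positive densities on $\mathbb R$. Each $f_i$ is smooth and is an increasing diffeomorphism of $\mathbb R$ in its last argument. Thus $S_i=g_i(X_{F_i})$ for a smooth function $g_i$. Composing $g_i$ with the distribution function of $S_i$ gives a function $G_i(x_{F_i})$. The equations now say that the variables $G_i(X_{F_i})$ are independent and uniform on $(0,1)$.

We require a unique equilibrium that depends smoothly on the noise. Precisely, for each component $C$ and each $x_P$, the map $x_C\mapsto G_C(x)$ is a diffeomorphism from $\mathbb R^C$ onto $(0,1)^C$.

Put $J=\partial G_C/\partial x_C$ and $\Delta_C=\det J$. Solving the components in topological order shows that $|\Delta_C|$ is the conditional density of $X_C$ given $X_P$, and that
$$
\log p=\sum_C\log|\Delta_C|. \tag{1}
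$$

For $j\in C$, let $W_j$ be column $j$ of $J^{-1}$, padded with zeros to a vector field on $\mathbb R^d$. It describes how the equilibrium of $C$ responds to a shock in the $j$-th noise term. In the coordinates $u=G_C(x)$, with the variables outside $C$ held fixed, $W_j=\partial/\partial u_j$. In particular,
$$
W_jG_l=\delta_{jl},\qquad j,l\in C. \tag{2}
$$

**Notation.** Smooth means $C^\infty$, and $W\psi=W\cdot\nabla\psi$. Given $F\subseteq[d]$, we write $x=(z,y)$ with $z=x_F$. Vectors $\xi\in\mathbb R^F$ are padded with zeros. Hats denote objects of an alternative model.

### 2.2 Generic identifiability

A complete acyclic graph can reproduce any distribution, so identifying a graph requires excluding exceptional models. Faithfulness does this by discarding a null set of parameters (Meek, 1995). We use a nonparametric analogue.

Let $Y$ be a finite set of rational points and $K$ an integer. The *$(Y,K)$-jet* of $G$ lists the partial derivatives of order at most $K$ of each $G_i$, at the distinct projections of $Y$ to $\mathbb R^{F_i}$. Every such list of numbers is realized by some smooth functions.

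**Definition 1 (Negligible set).** A set of models on $\mathcal G$ is *negligible* if there are Lebesgue-null sets $N_{Y,K}$ such that each model in the set has its $(Y,K)$-jet in $N_{Y,K}$ for some $(Y,K)$.

If the functions $g_i$ are random and their jets have joint densities, every negligible set has probability zero. Proposition 2 in Appendix D constructs such random models on every graph.

> **Problem.** Outside a negligible set of models, what does the law of $X$ determine about the feedback components?

## 3 Theory

We make two assumptions on the graph and one on the mechanisms.

**Assumption 1 (Distinct families).** No two nodes have the same family.

**Assumption 2 (No covered loop).** No family contains the scope of a feedback component.

To state the third, define a *competitor* of a component $C$ to be an identity
$$
\log|\Delta_C|=\log|\hat\Delta|+\sum_{U\in\mathcal U}h_U(x_U)\quad\text{on }\mathbb R^d. \tag{3}
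$$
Here $\mathcal U$ is a collection of subsets of $[d]$, and the $h_U$ are smooth. The function $\hat\Delta=\det(\partial\hat G_{\hat C}/\partial x_{\hat C})$ is nowhere zero and comes from a set $\hat C\subseteq[d]$ and smooth functions $\hat G_l(x_{\hat F_l})$, $l\in\hat C$. The fields $\hat W_l$ are defined as above. We allow $\hat C=\emptyset$, with $\hat\Delta=1$.

**Assumption 3 (Non-degeneracy).** Every component $C$ is *non-degenerate*, meaning that it satisfies the following.

- **(N1)** Take any competitor, any $i\in C$, any smooth $\psi(x_{F_i})$ and any $(Y,K)$. There are smooth $\hat\psi_l(x_{\hat F_l})$ and $\eta_U(x_U)$ such that $W_i\psi$ and $\sum_l\hat W_l\hat\psi_l+\sum_U\eta_U$ have the same derivatives up to order $K$ on $Y$.
- **(N2)** No entry of $J^{-1}$ vanishes at a rational point.
- **(N3)** For each $i\in C$, we have $\sum_x(-1)^{\sum_kx_k}(J^{-1})_{ii}(x)\neq0$. The sum is over the points $x\in\{0,1\}^d$ that vanish outside $Q\setminus F_i$.
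- **(N4)** Let $i\in C$ and $z,\xi\in\mathbb R^{F_i}$, with $z$ rational. If $\xi\cdot W_i(z,\cdot)$ is constant, then $\xi\cdot W_t(z,\cdot)=0$ for every $t\in C$ with $F_t\not\subseteq F_i$.
- **(N5)** Let $t\in C$, $k\in Q$ and $E=\{j\in C\setminus\{t\}:k\in F_j\}$. The matrix $(W_t^a\,\partial_kG_j)_{1\le a\le|E|,\;j\in E}$ is invertible at every rational point. Here $W_t^a$ applies $W_t$ $a$ times.

**Proposition 1.** *On every graph, the models that violate Assumption 3 form a negligible set.*

**Discussion of the assumptions.** Assumption 1 fails only when two nodes form a 2-cycle and have the same other parents. Assumption 2 says that no single equation involves a whole loop together with all of its inputs. Both hold for every strongly connected graph without 2-cycles. They also hold for the graph $1\to3\rightleftarrows4\leftarrow2$ of Spirtes's counterexample.

Assumption 3 plays the role of faithfulness. Replacing $G_i$ by $G_i+\varepsilon\psi$ changes $\log|\Delta_C|$ by $\varepsilon W_i\psi$ to first order. So (N1) says that a competitor which matches the component can also follow its perturbations. Sard's theorem makes this generic. Conditions (N2)–(N5) follow from the nonvanishing of explicit rational functions of the jets. Proposition 1 is proved in Appendix D.

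### 3.1 Identifiability from the response to noise shocks

A function of $n$ variables has about $K^n/n!$ Taylor coefficients up to order $K$. A fixed number of functions of fewer variables has only $O(K^{n-1})$. Comparing these counts in (N1) gives our main tool.

**Lemma 1.** *Let $C$ be a non-degenerate component with scope $Q$, let $i\in C$, and consider a competitor (3).*

*(a) If no $U\in\mathcal U$ contains $Q$, then $F_i\subseteq\hat F_l$ for some $l\in\hat C$. In particular, $\hat C\ne\emptyset$.*

*(b) Suppose that $\hat F_l=F_i$, and that $F_i$ is contained in no $\hat F_{l'}$ with $l'\neq l$ and in no $U\in\mathcal U$. Then for all $z,\xi\in\mathbb R^{F_i}$, the functions $\xi\cdot W_i(z,\cdot)$ and $\xi\cdot\hat W_l(z,\cdot)$ are linearly dependent.*

To see how (b) is used, take $\xi=\nabla\hat G_l(z)$. By (2), the second function equals one, so the first is constant. In a loop, however, the response $W_i$ varies with the state of distant variables. By (N4), the only way for the first function to be constant is that $\hat G_l$ ignores the distant noise terms.

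An *alternative system* for $C$ is a list of smooth functions $\hat G_l(x_{\hat F_l})$, $l\in C$, with $\hat F_l\subseteq Q$, that has two properties. The map $x_C\mapsto\hat G_C(x)$ is a diffeomorphism onto $(0,1)^C$ for every $x_P$, and it gives the same conditional density $|\Delta_C|$. The system need not be non-degenerate or strongly connected. A family of a system is *maximal* if no other family of that system strictly contains it.

**Lemma 2.** *Let $C$ be a non-degenerate feedback component whose families are distinct and different from $Q$. Consider an alternative system with distinct families and the same maximal families. Then there is a permutation $\pi$ of $C$ with $F_i\subseteq\hat F_{\pi(i)}$ for all $i$. If these inclusions are all equalities, then $\hat G_{\pi(i)}\in\{G_i,1-G_i\}$ for all $i$.*

We can now state the main result.

**Theorem 1.** *Suppose two models satisfy Assumptions 1–3 and induce the same law of $X$. Then they have the same feedback components. For each feedback component $C$, there is a permutation $\pi$ of $C$ such that*
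$$
\hat F_{\pi(i)}=F_i\qquad\text{and}\qquad\hat G_{\pi(i)}\in\{G_i,\,1-G_i\}\qquad\text{for all }i\in C.
$$

*Proof sketch (full proof in Appendix C.4).* Lemma 1(a), applied to (1), pairs each feedback component with a component of the other model that has the same scope and the same maximal families. Lemma 1(b) then separates the variables of the loop from its parents. Lemma 2, used in both directions, identifies the equations. ∎

The two models therefore have the same equations on $C$, and the same noise terms up to monotone transformations. They can differ only in which variable each equation is solved for. Since $\pi(i)\in F_i$, each nontrivial cycle of $\pi$ traces a directed cycle of $\mathcal G$, which is reversed in $\hat{\mathcal G}$.

**Orienting the loops.** The *gain* of a directed cycle at $x$ is the product, over its edges $k\to j$, of the slopes $\partial f_j/\partial x_k=-\partial_kG_j/\partial_jG_j$.

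**Corollary 1.** *In Theorem 1, suppose that one of the following holds.*

*(i) At some point $x$, every directed cycle of both models has gain of modulus less than one.*

*(ii) Every directed cycle of the first model has an edge whose slope vanishes somewhere.*

*Then $\hat F_i=F_i$ and $\hat G_i=G_i$ for every node $i$ that lies on a cycle.*

**Beyond non-degenerate alternatives.** Theorem 1 asks both models to be non-degenerate. Some restriction on the alternative is needed, because a loop can be imitated by a dense acyclic model (Bongers et al., 2021). Exclusion restrictions or sparsity can serve instead.

**Theorem 2.** *Let $C$ be a non-degenerate feedback component whose families are distinct and different from $Q$. Consider any alternative system, and suppose that one of the following holds.*

*(i) Its families are the true families, in some order.*

*(ii) No true family of $C$ contains another. Moreover, the sizes $|\hat F_l|$, sorted in decreasing order, are lexicographically no larger than the sorted sizes $|F_i|$.*

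*Then for some permutation $\pi$ of $C$, we have $\hat F_{\pi(i)}=F_i$ and $\hat G_{\pi(i)}\in\{G_i,1-G_i\}$ for all $i\in C$.*

## 4 Examples

In these examples the noise is standard Gaussian, and $\varepsilon_i(x_{F_i})$ is the small random perturbation of Proposition 2.

**Rings.** Let $d\ge3$ and $g_i=x_i-x_{i-1}/2+\varepsilon_i$, with indices modulo $d$. By Theorem 2(ii), almost surely every model with the same law and in-degrees at most one has the same equations, up to their order and the parametrization of the noise. The reversed ring $\hat g_{i-1}=-g_i$ is such a model. Its jets also have densities, so it is almost surely non-degenerate. Hence the permutation in Theorem 1 cannot be removed in general.

**Equal families.** Suppose $F_i=F_j$ with $i\neq j$, and let $g_k=x_k+\varepsilon_k$ for all $k$. Rotating the pair $(g_i,g_j)$ by a small angle gives another model with the same graph and the same law. Both are almost surely non-degenerate, yet the rotation mixes two noise terms. So the conclusion of Theorem 1 fails on every graph that violates Assumption 1.

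## 5 Conclusion

The Jacobian factor that breaks d-separation in nonlinear cyclic models also carries the information needed to identify them. For generic mechanisms, under our two graph conditions, it determines the loops and their equations as precisely as non-Gaussianity does in the linear case. Turning this into an estimator with finite-sample guarantees is the main question we leave open.

## A Limitations

Our results concern exact distributions, smooth mechanisms and mutually independent noise. We give no algorithm or sample bound.

The results are generic within the full nonparametric class. They make no claim about negligible subclasses, such as linear or additive-noise models. They also do not orient the edges into nodes that lie on no cycle, where the usual Markov ambiguity can remain.

Assumption 1 is necessary by Section 4. We do not know how far Assumption 2 can be weakened.

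## B Related works

**Causal discovery with cycles.** For linear models, Ghassami et al. (2020) characterize distribution equivalence under Gaussian noise, and Madaleno et al. (2026) study coarsenings under non-Gaussian noise. Rothenhäusler et al. (2015) use three environments with shift interventions. For nonlinear models, Mooij and Claassen (2020) recover the σ-separation equivalence class. Mokhtarian et al. (2023) identify the graph through experiments, whose worst-case number grows with the largest component. Our generic result does not contradict that worst-case bound.

**Simultaneous equations.** Benkard and Berry (2006) found an error in the classical identification theorems for nonseparable systems, and conjectured that exclusion restrictions might restore some of their conclusions. Positive results use exogenous variables together with further conditions, such as completeness or an index structure (Chernozhukov and Hansen, 2005; Matzkin, 2008; Berry and Haile, 2018). Theorem 2(i) gives a generic result from exclusion restrictions, and allows $P=\emptyset$. Unlike those works, it requires mutually independent errors.

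**Techniques.** We view the equations as an unmixing map whose Jacobian encodes the graph, following Lacerda et al. (2008) and Reizinger et al. (2023). Comparing tangent spaces at a generic point is standard for tensor decompositions (Chiantini and Ottaviani, 2012). Counting the Taylor coefficients of functions of fewer variables is an argument associated with the thirteenth problem of Hilbert (1902). The gain argument in Corollary 1(i) is that of Rothenhäusler et al. (2015).

## C Proofs of the theoretical results

### C.1 A preliminary result

Let $\mathcal P_K$ be the space of polynomials of degree at most $K$ in $n$ variables. Its dimension is $D_K=\binom{K+n}{n}$.

**Lemma 3.** *Let $L=(L_{ab})$ be an $r\times r$ matrix of smooth vector fields on $\mathbb R^n$, and let $z\in\mathbb R^n$. Suppose that $q(\xi)=\det(\xi\cdot L_{ab}(z))$ is not the zero polynomial. Then the map sending an $r$-tuple $\psi$ of smooth functions to the degree-$K$ Taylor polynomial of $L\psi$ at $z$ is onto $\mathcal P_K^r$.*

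*Proof.* Translate $z$ to the origin, and let $L_0$ be $L$ with its coefficients frozen there. Write $\mathcal H_k$ for the homogeneous polynomials of degree $k$.

For the inner product $\langle A,B\rangle=(A(\partial)B)(0)$, the operator $q(\partial):\mathcal H_{k+r}\to\mathcal H_k$ is adjoint to multiplication by $q$. Multiplication by $q$ is injective, so $q(\partial)$ is onto. Since $L_0\,\mathrm{adj}(L_0)=q(\partial)I$, the map $L_0:\mathcal H_{k+1}^r\to\mathcal H_k^r$ is onto as well.

For $\psi\in\mathcal H_{k+1}^r$, the Taylor series of $L\psi$ is $L_0\psi$ plus terms of degree above $k$. We can therefore match any target one degree at a time. ∎

### C.2 Proof of Lemma 1

Put $F=F_i$ and $n=|F|$. Fix finitely many rational points $(z,y^a)$ with a common $z$. For a smooth function $\varphi$, let $\tau_a\varphi\in\mathcal P_K$ be the Taylor polynomial of $\varphi(\cdot,y^a)$ at $z$.

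Call a term of (N1) *small* if it is $\eta_U$ with $F\not\subseteq U$, or $\hat W_l\hat\psi_l$ with $F\not\subseteq\hat F_l$. The image of a small term under $(\tau_a)_a$ depends linearly on the Taylor polynomials of the functions $\eta_U(\cdot,y^a)$ or $(\partial_k\hat\psi_l)(\cdot,y^a)$. The number of these functions does not depend on $K$, and each has at most $n-1$ variables. So the images of all small terms lie in a subspace of dimension $O(K^{n-1})$.

**(a)** Suppose that no $\hat F_l$ contains $F$. Use the points of (N3), with their signs $\sigma_a$, and put $\tau=\sum_a\sigma_a\tau_a$.

A set $U\in\mathcal U$ that contains $F$ omits a coordinate of $Q\setminus F$, so $\tau\eta_U=0$. All other terms are small. By (N1), the image of $\psi\mapsto\tau(W_i\psi)$ has dimension $O(K^{n-1})$.

On the other hand, $\tau(W_i\psi)$ is the Taylor polynomial of $L\psi$, where $L$ consists of the $F$-coordinates of $\sum_a\sigma_aW_i(\cdot,y^a)$. By (N3), $L(z)\ne0$. Lemma 3 with $r=1$ shows that the image has dimension $D_K$. This is a contradiction for large $K$.

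**(b)** It suffices to prove that
$$
\det\begin{pmatrix}\xi\cdot W_i(z,y^1)&\xi\cdot\hat W_l(z,y^1)\\ \xi\cdot W_i(z,y^2)&\xi\cdot\hat W_l(z,y^2)\end{pmatrix}=0
$$
for all $\xi,z,y^1,y^2$. By continuity, we may take $z,y^1,y^2$ rational.

Suppose the determinant is nonzero for some $\xi$. By Lemma 3, the map
$$
(\psi,\chi)\mapsto(\tau_1,\tau_2)(W_i\psi+\hat W_l\chi),
$$
defined on pairs of functions of $x_F$, has an image of dimension $2D_K$.

By (N1), each element of this image is $(\tau_1,\tau_2)(\hat W_l\chi')$ plus the image of small terms, where $\chi'=\chi+\hat\psi_l$ is a single function of $x_F$. The first part depends linearly on the degree-$(K+1)$ Taylor polynomial of $\chi'$ at $z$. Hence $2D_K\le D_{K+1}+O(K^{n-1})$, which fails for large $K$. ∎

### C.3 Proof of Lemma 2

Define the smooth map $h$ by $\hat G_C(x)=h(G_C(x),x_P)$. For each $x_P$, it is a diffeomorphism of $(0,1)^C$. It preserves Lebesgue measure, because the conditional densities agree.

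**Step 1: each $h_m$ ignores some noise term.** Fix $m\in C$, and choose a maximal family $F=F_i=\hat F_l$ that contains $\hat F_m$. Since $F\neq Q$, there is $t\in C$ with $F_t\not\subseteq F$. The alternative system is a competitor with $\mathcal U=\emptyset$. Its families are distinct and $F$ is maximal, so Lemma 1(b) applies.

Fix a rational $z\in\mathbb R^F$. Take $\xi=\nabla\hat G_l(z)$ and, if $m\neq l$, also $\xi=\nabla\hat G_l(z)+\nabla\hat G_m(z)$. In both cases $\xi\cdot\hat W_l(z,\cdot)=1$ by (2). By Lemma 1(b), $\xi\cdot W_i(z,\cdot)$ is constant. By (N4), $\xi\cdot W_t(z,\cdot)=0$.

Subtracting the two identities when $m\ne l$, and using continuity in $z$, we obtain
$$
\partial h_m/\partial u_t=W_t\hat G_m=0\quad\text{everywhere}. \tag{4}
$$

**Step 2: the support of the Jacobian of $h$.** Let $k\in Q\setminus\hat F_m$, and let $E$ be as in (N5). The chain rule and (4) give
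$$
0=\partial_k\hat G_m=\sum_{j\in E}\frac{\partial h_m}{\partial u_j}\,\partial_kG_j+c,
$$
where $c=\partial h_m/\partial x_k$ if $k\in P$, and $c=0$ otherwise.

By (4), the field $W_t=\partial/\partial u_t$ annihilates $c$ and every $\partial h_m/\partial u_j$. Applying it $a\ge1$ times yields
$$
\sum_{j\in E}\frac{\partial h_m}{\partial u_j}\,W_t^a\partial_kG_j=0.
$$
By (N5) and continuity, $\partial h_m/\partial u_j=0$ for all $j\in E$. Letting $k$ vary, and using (4) for $j=t$, we conclude that
$$
\partial h_m/\partial u_j\equiv0\quad\text{unless }F_j\subseteq\hat F_m. \tag{5}
$$
The matrix $\partial h/\partial u$ is invertible. A nonzero term in the expansion of its determinant at any point gives a permutation $\pi$ with $F_j\subseteq\hat F_{\pi(j)}$ for all $j$.

**Step 3: equal families.** Suppose these inclusions are equalities, and relabel the alternative equations by $\pi$. Order $C$ by increasing family size. The families are distinct, so (5) makes $\partial h/\partial u$ triangular. Its diagonal entries never vanish, so each has a constant sign on $(0,1)^C\times\mathbb R^P$.

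Fix $x_P$, and assume inductively that $h_k\in\{u_k,1-u_k\}$ for $k<j$. If $u$ is uniform, then so is $h(u,x_P)$. Hence $h_j$ is uniform conditionally on $h_{<j}$, and therefore conditionally on $u_{<j}$. Given $u_{<j}$, it is a strictly monotone function of the uniform variable $u_j$. So it equals $u_j$ or $1-u_j$, according to the sign of the diagonal entry. This holds for almost every $u_{<j}$, and by continuity for all of them. ∎

### C.4 Proof of Theorem 1

Call a feedback component *matched* if it is a component of both graphs and has the same parents in both. For a matched $C$, the functions $|\Delta_C|$ and $|\hat\Delta_C|$ are continuous versions of the same conditional density, so they are equal.

Equate the two expressions (1) and cancel the matched terms. This leaves
$$
\sum_{C\text{ remaining}}\log|\Delta_C|=\sum_{\hat C\text{ remaining}}\log|\hat\Delta_{\hat C}|. \tag{6}
$$
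Each term is a smooth function of the variables in its scope. Isolating one term therefore gives a competitor of that component, in which any of the other terms may be treated as functions $h_U$.

Distinct components of one graph have distinct scopes. Otherwise each would consist of parents of the other, and their union would be strongly connected.

Suppose that some feedback component is unmatched. Choose one with a scope $Q$ of largest size. By symmetry, we may assume it is a component $C$ of $\mathcal G$.

**Step 1: a partner with the same scope.** No other remaining component of $\mathcal G$ has a scope containing $Q$. For single nodes this is Assumption 2. For feedback components it follows from the choice of $C$ and the distinctness of scopes.

Apply Lemma 1(a) to $C$, treating all other terms of (6) as functions $h_U$. It follows that some remaining component of $\hat{\mathcal G}$ has a scope containing $Q$. Among these, choose $\hat C$ with a scope $\hat Q$ of largest size. No other remaining component of $\hat{\mathcal G}$ has a scope containing $\hat Q$.

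The same argument applied to $\hat C$ shows that a remaining component of $\mathcal G$ has a scope containing $\hat Q$. This component can only be $C$. Hence $\hat Q=Q$, and no other term of (6) has a scope containing $Q$.

Now apply Lemma 1(a) to $C$ with $\hat\Delta=\hat\Delta_{\hat C}$, and then with the roles exchanged. Every family of either component lies in a family of the other, so their maximal families coincide. By Assumption 2, none of them is $Q$.

**Step 2: removing the other components.** Let $P=Q\setminus C$ and $\hat P=Q\setminus\hat C$. Computing the marginal density of $X_Q$ in both models gives
$$
|\Delta_C|\,p(x_P)=|\hat\Delta_{\hat C}|\,p(x_{\hat P})
$$
almost everywhere. The marginal densities are positive, and finite almost everywhere. So the smooth function $\varphi=\log|\Delta_C|-\log|\hat\Delta_{\hat C}|$ is almost everywhere the sum of a function of $x_P$ and a function of $x_{\hat P}$.

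These two functions can be taken smooth. Given $x$ and $x'$, let $x^A$ agree with $x$ on $A$ and with $x'$ elsewhere. Then
$$
\varphi(x)=\varphi(x^P)+\varphi(x^{\hat P})-\varphi(x^{P\cap\hat P})
$$
for almost every $(x,x')$, and by continuity for all. Fixing $x'$ gives a competitor of $C$ with $\hat\Delta=\hat\Delta_{\hat C}$ and $\mathcal U=\{P,\hat P\}$.

**Step 3: the partner has the same nodes.** Let $F=F_i=\hat F_l$ be a maximal family, with $i\in C$ and $l\in\hat C$. It contains $i\notin P$ and $l\notin\hat P$, so neither $P$ nor $\hat P$ contains it. By Assumption 1, Lemma 1(b) applies.

Let $k\in F\setminus C$, and let $z$ be rational. Both $\xi=\nabla G_i(z)$ and $\xi=\nabla G_i(z)+e_k$ satisfy $\xi\cdot W_i(z,\cdot)=1$. By Lemma 1(b), $\xi\cdot\hat W_l(z,\cdot)$ is constant for both choices. Hence $e_k\cdot\hat W_l(z,\cdot)$ is constant.

Since $F\neq Q$, some $t\in\hat C$ has $\hat F_t\not\subseteq F$. Condition (N4) for $\hat C$ gives $e_k\cdot\hat W_t(z,\cdot)=0$. Condition (N2) then forces $k\notin\hat C$.

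The maximal families cover $Q$, so $\hat C\subseteq C$. The conclusion of Lemma 1(b) is symmetric in the two models, so the same argument gives $C\subseteq\hat C$. Thus $C$ is matched, a contradiction.

**Step 4: the equations.** Every feedback component of either graph is therefore matched. Fix one, $C$. Each model's equations on $C$ form an alternative system for the other model. By Lemma 1(a) in both directions, with $\mathcal U=\emptyset$, the maximal families coincide.

Lemma 2 gives a permutation $\pi$ with $F_i\subseteq\hat F_{\pi(i)}$. With the roles exchanged, it gives $\sum_{l\in C}|\hat F_l|\le\sum_{i\in C}|F_i|$. So all the inclusions are equalities, and the last part of Lemma 2 completes the proof. ∎

### C.5 Proof of Corollary 1

Suppose $\pi$ has a nontrivial cycle. For each $i$ on it, $\pi(i)\to i$ is an edge of $\mathcal G$, and $i\to\pi(i)$ is an edge of $\hat{\mathcal G}$. Also $\partial_{\pi(i)}G_i=\pm\partial_{\pi(i)}\hat G_{\pi(i)}$ never vanishes, which contradicts (ii).

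The slopes of these two edges have moduli $|\partial_{\pi(i)}G_i/\partial_iG_i|$ and $|\partial_iG_i/\partial_{\pi(i)}G_i|$. So the gains of the two directed cycles have reciprocal moduli, which contradicts (i).

Hence $\pi$ is the identity. Both $G_i$ and $\hat G_i$ increase in $x_i$, so they are equal. ∎

### C.6 Proof of Theorem 2

In case (i), Lemma 2 applies. Its inclusions are equalities, because the total family sizes agree.

In case (ii), we show by downward induction on $s$ that the two systems have the same families of size $s$, counted with multiplicity. Assume this for all larger sizes. The lexicographic bound then says that the alternative has at most as many families of size $s$ as the true system.

By Lemma 1(a), a true family of size $s$ lies in some $\hat F_l$. If $|\hat F_l|>s$, then $\hat F_l$ is a true family that contains another, which is excluded. So every true family of size $s$ is an alternative family. These families are distinct, so they exhaust the alternative families of size $s$. This completes the induction and reduces (ii) to (i). ∎

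## D Genericity of the assumptions

### D.1 Proof of Proposition 1

Countable unions of negligible sets are negligible. We may therefore treat one component and one instance of each condition at a time.

**Condition (N1).** Fix $(Y,K)$ and the sets $\hat C$, $(\hat F_l)$ and $\mathcal U$. There are countably many such choices. Let $\alpha$ stand for a $(Y,K+1)$-jet of $G_C$, and $\beta$ for a $(Y,K+1)$-jet of the functions $\hat G_l$ and $H_U=e^{h_U}$.

Let $\Sigma$ be the set of pairs $(\alpha,\beta)$ such that, at each point of $Y$:

- $\Delta_C\neq0$, $\hat\Delta\ne0$ and $H_U>0$ for all $U$;
- $\Delta_C^2$ and $\hat\Delta^2\prod_UH_U^2$ have the same derivatives up to order $K$.

The set $\Sigma$ is semialgebraic, so it is a finite union of smooth submanifolds (Bochnak et al., 1998, §2.9). Restrict the projection $(\alpha,\beta)\mapsto\alpha$ to each of them. By Sard's theorem, the critical values of these restrictions form a null set $N$.

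Suppose the jet $\alpha$ of the true component is not in $N$. Every competitor with the chosen sets gives a point $(\alpha,\beta)\in\Sigma$, and the restricted projection is a submersion at that point. Let $\dot\alpha$ be the jet of the perturbation that adds $\psi$ to $G_i$. Then there is a smooth curve in $\Sigma$ through $(\alpha,\beta)$ with velocity $(\dot\alpha,\dot\beta)$, for some $\dot\beta$. Realize $\dot\beta$ by smooth functions $\hat\psi_l(x_{\hat F_l})$ and $\dot H_U(x_U)$.

Along the curve, the two sides of (3) agree to order $K$ on $Y$. Differentiate this equality using Jacobi's formula $\mathrm d\log|\det J|=\mathrm{tr}(J^{-1}\mathrm dJ)$. The result is (N1), with $\eta_U=\dot H_U/H_U$.

**The remaining conditions.** Each of (N2)–(N5) follows from the nonvanishing of countably many rational functions of jets. Their denominators are products of values of $\Delta_C$. A nonzero rational function vanishes on a null set, so it suffices to exhibit, for each function, one jet at which it is nonzero. This jet need not come from a model.

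For $j,k\in C$, let $B_{jk}=1$ if $k\in\mathrm{pa}(j)$, and $B_{jk}=0$ otherwise. Fix $T>d$ and put $M=TI-B$.

**Condition (N2).** By strong connectivity, every entry of $M^{-1}=\sum_{r\ge0}T^{-r-1}B^r$ is positive. Take $J=M$.

**Condition (N3).** For each $k\in Q\setminus F_i$, choose $j(k)\in C$ with $k\in F_{j(k)}$. At the points of (N3), prescribe
$$
J=\mathrm{diag}(T_j)-B,\qquad T_j=T+\sum_{k:\,j(k)=j}x_k.
$$
Row $j$ depends only on $x_{F_j}$, so this is a valid jet.

The Neumann series expresses $(J^{-1})_{ii}$ as a convergent sum of terms $\prod_jT_j^{-n_j}$. There is one term for each closed walk at $i$, and $n_j$ counts the occurrences of $j$ in the walk. The mixed derivative of a term in all the variables of $Q\setminus F_i$ is zero or has sign $(-1)^{|Q\setminus F_i|}$. It is nonzero for a walk that visits all of $C$, and such a walk exists.

Up to a common sign, the alternating sum of each term is the integral of this derivative over the unit cube. So the terms cannot cancel.

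**Condition (N4).** Fix $i$ and a rational $z$, and let $A=\{j\in C:F_j\subseteq F_i\}$. There is nothing to prove if $A=C$. The rows of $J(z,y)$ indexed by $A$ do not depend on $y$. Their common kernel $Z\subseteq\mathbb R^C$ has dimension $|C\setminus A|$. By (2), $Z$ contains every difference $W_i(z,y)-W_i(z,y')$, and every $W_t(z,y)$ with $t\notin A$. So (N4) holds whenever the differences span $Z$.

Choose rational points $y^0$ and $y^t$, for $t\in C\setminus A$, any two of which differ in every coordinate. The rows outside $A$ can be prescribed independently at these points. Set $J=M$ at $y^0$ and $J=M+e_te_t^\top$ at $y^t$. The Sherman–Morrison formula gives
$$
W_i(z,y^t)-W_i(z,y^0)=-\frac{(M^{-1})_{ti}}{1+(M^{-1})_{tt}}\;M^{-1}e_t .
$$
These $|C\setminus A|$ vectors are linearly independent. Their Gram determinant is the required nonzero rational function.

**Condition (N5).** Translate the rational point to the origin. For $j\in C$, let $\ell_j(x)=Tx_j-\sum_{m\in\mathrm{pa}(j)}x_m$. Let $v=M^{-1}e_t$, padded with zeros, and choose distinct nonzero numbers $\lambda_j$. Put
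$$
G_j=\ell_j\exp(\lambda_jx_j/v_j)\quad(j\in E),\qquad G_j=\ell_j\quad(j\in C\setminus E).
$$
On the line $x=sv$ we have $\ell_j=s\,\delta_{jt}$. Hence $\nabla G_j=e^{\lambda_js}\nabla\ell_j$ there for $j\in E$. It follows that $W_t=v$ on the line, so $W_t$ acts along it as $\mathrm d/\mathrm ds$.

At the origin, the matrix in (N5) is $(\lambda_j^a\,\partial_k\ell_j)$. Since $\partial_k\ell_j\ne0$ for $j\in E$, this is a Vandermonde matrix with rescaled columns, and it is invertible. ∎

### D.2 Random models

**Proposition 2.** *Suppose a model satisfies $\partial_ig_i\ge c$ and $\|(\partial g_C/\partial x_C)^{-1}\|\le1/c$ everywhere, for some $c>0$ and all $i$ and $C$. An example on any graph is $g_i=x_i$. For every sufficiently small $\delta>0$, there are random smooth functions $\varepsilon_i(x_{F_i})$, bounded by $\delta$ together with their gradients, with the following properties. The functions $g_i+\varepsilon_i$ define a model with the same noise laws, their jets have joint densities, and the model almost surely satisfies Assumption 3.*

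*Proof.* Enumerate the rational vectors of $\mathbb R^{F_i}$ as $\omega_1,\omega_2,\dots$, and put
$$
\varepsilon_i=\frac\delta2\sum_{n\ge1}2^{-n}e^{-|\omega_n|}\big(\theta_{in}\cos(\omega_n\cdot x_{F_i})+\theta'_{in}\sin(\omega_n\cdot x_{F_i})\big),
$$
where the coefficients are independent and uniform on $[-1,1]$. The series converges uniformly with all its derivatives, and it obeys the stated bounds.

For small $\delta$, the two hypotheses persist with $c/2$ in place of $c$. Hadamard's theorem states that a smooth self-map of $\mathbb R^m$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. So $g+\varepsilon$ defines a model.

A linear functional on the jets of one function is a distribution with finite support. If it annihilates all the sines and cosines above, its Fourier transform vanishes on a dense set, so it is zero. Hence finitely many of the coefficients already map onto any given jet space. They are independent of the remaining coefficients, so the jet of $g+\varepsilon$ has a density.

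Composition with the noise distribution functions acts on jets as a diffeomorphism onto an open set. The jets of $G$ therefore have densities too, and every negligible set has probability zero. Proposition 1 gives the claim. ∎
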